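# Deterministic Markov Decision Processes Whose Regret Is Almost Independent of Their Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Markov decision processes with deterministic transitions and $|A|$ actions in total, optimistic learning has regret of order $\sqrt{|A|T}$ for large $T$, up to logarithmic factors. We show that this can be far from optimal even when all actions are equally accessible and the rewards have no structure. For every $\varepsilon>0$ we construct transition graphs with at least two actions per state whose edges split into $W$ cycles of a common length $L\le W^{O_\varepsilon(1)}$. A learner who knows the graph and $T$ has expected regret $O_\varepsilon(W^{\varepsilon-1/2}\sqrt{|A|T})$ for arbitrary independent, stationary rewards in $[0,1]$. This is optimal on these graphs up to the factor $W^\varepsilon$. In particular, a near-optimal policy is found while almost all actions remain untried. As an application, we obtain a polynomial saving in certain episodic problems with known stochastic transitions, terminal rewards and logarithmic horizon.

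*Key words:* Markov decision process, regret, labeled digraph, optimal stopping, polynomial approximation

## 1. Introduction

This paper studies how hard it is to learn on a *given* transition graph. A Markov decision process (MDP) with deterministic transitions is a digraph whose edges, the actions, carry unknown random rewards. The learner competes with the cycle of highest mean reward. Ortner [1] introduced the optimistic algorithm UCycle for this problem and showed that its regret is essentially that of a bandit with $|A|$ arms. In gap-free form the main term is $O(\sqrt{|A|T\log T})$, cf. [2]. His lower bound uses a graph with many loops, and so it leaves open what other graphs cost.

Some graphs are easier for obvious reasons, for example because they have long corridors without choices. We exclude such reasons. In our graphs every state has at least two actions, all simple cycles have length $L$, and the edges can be partitioned into $W$ cycles. Thus $|A|=LW$, and $W$ laps are necessary and sufficient to try every action. We call $W$ the *width*. The reward of one edge says nothing about that of another, so one expects that a learner needs about $W$ laps before she can guarantee a good cycle.

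This expectation is wrong. For every $\varepsilon>0$ we give such graphs, of arbitrarily large width and of length polynomial in the width, on which

$$c\sqrt{LT}\;\le\;\text{minimax expected regret}\;\le\;C_\varepsilon W^{\varepsilon}\sqrt{LT}$$

for all multiples $T$ of $L$ (Theorems 8 and 10). Here the graph and $T$ are known to the learner. On the same graphs, UCycle has worst-case regret at least of order $W^{1/2}\sqrt{LT}$ for large $T$ (Proposition 11). A cycle with expected shortfall $\alpha$ is found in $O(W^{2\varepsilon}/\alpha^2)$ laps. The graphs are specially constructed, and the polynomial relating $L$ to $W$ has large degree. So the saving is nearly complete in terms of $W$, but only a small power of $|A|$.

Earlier results for individual MDPs mostly fix the rewards. Tranos and Proutiere [3] and Boone and Maillard [4] give asymptotic logarithmic lower bounds. Tirinzoni et al. [5] describe the sample complexity of deterministic episodic MDPs by a minimum flow, up to factors polynomial in the episode length, and these factors hide the effect studied here. The closest regret bounds are those of Wagenmaker et al. [6], which adapt to the available paths through a Gaussian width. That quantity measures the cost of estimating all policies, and on our graphs it is at least of order $\sqrt{|A|}$ (Remark 12). Optimism is already known to be suboptimal in linear and combinatorial bandits [6, 7]. Our result shows that the Gaussian width bound, too, can be polynomially loose in a tabular MDP.

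Our learner estimates the *optimal value* of a subgraph without finding a good route through it. Value estimation is known to be cheaper than learning in linear models [8], and Maiti et al. [9] use this for best-arm identification. Its use here rests on a new estimator for optimal stopping that reads few rewards accurately along each path (Lemma 4).

Several ingredients are borrowed:

- polynomial approximation of nonsmooth functionals [10, 11];
- the martingale dual of optimal stopping [12];
- policy iteration viewed as Newton's method [13], in a damped form [14];
- entropy smoothing with recursive calls at several accuracies [15];
- amplification of a fixed saving by recursion, as in game tree evaluation [16].

Chen and Goldberg [17] also expand stopping values into nested conditional expectations, but their terms read the rewards of whole paths.

### 1.1. Outline

Section 2 constructs the graphs and relates them to optimal stopping. Section 3 describes the algorithm. Section 4 contains the upper and lower bounds. Section 5 transfers the upper bound to MDPs with known stochastic transitions. The stopping estimator is constructed in Appendix A.

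## 2. Deterministic MDPs and Their Width

We use the model of [1]. The states $S$ and actions $A$ are the vertices and edges of a strongly connected digraph, with parallel edges allowed. Each traversal of an edge yields a reward from an unknown distribution on $[0,1]$ attached to that edge. All rewards are independent. The learner observes the reward $r_t$ of each step. If $\rho^*$ is the largest mean reward per step of a cycle, the regret is $R_T=T\rho^*-\sum_{t\le T}r_t$.

A *strip* of *length* $L$ and *width* $W$ is an acyclic digraph with a source and a sink, in which every source–sink path has $L$ edges, and whose edges can be partitioned into $W$ such paths. A source–sink path is a *lap*. Its *value* is its mean reward per step, and $v(\Gamma)$ is the largest value of a lap in the strip $\Gamma$.

Identifying source and sink gives an MDP, which starts in the identified state. Its simple cycles are the laps, so $\rho^*=v(\Gamma)$ and $|A|=LW$.

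**The construction.** Write $\Gamma^k$ for $k$ copies of $\Gamma$ in series, and $\parallel$ for parallel composition. Different copies have unrelated reward distributions. For integers $M,d\ge2$ put

$$\Gamma_M=\Gamma,\qquad \Gamma_i=\Gamma^{\,d^{M-i}}\parallel(\Gamma_{i+1})^d\quad(1\le i<M),\qquad \Phi(\Gamma)=(\Gamma_1)^d .$$

The operation $\Phi$ multiplies the length by $d^M$ and the width by $M$. Let $G_{J,w}$ be the result of applying $\Phi$ $J$ times to a *bundle* of $w\ge2$ parallel edges. It has

$$L=d^{MJ},\qquad W=wM^J .$$

Every edge belongs to a bundle, so every state of the MDP has at least two actions.

**The stopping tree.** The copies of $\Gamma_i$ in $\Phi(\Gamma)$ are the vertices of depth $i$ of a $d$-ary tree. A *node* is a vertex of depth $1,\dots,M$. At a node $\omega$ of depth $i$, a lap either *stops*, by taking the *side branch* $\Gamma^{d^{M-i}}$, or continues through all $d$ children. At a leaf it must stop.

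A lap thus defines a stopping rule $\tau$, which selects one node on every root–leaf path. Write $\mathbf E$ for the average over these paths, and $\mathbb E$ for expectation over rewards and the learner's randomness. Let $Z(\omega)$ be the optimal value of the side branch at $\omega$. Then $v(\Phi(\Gamma))=\max_\tau\mathbf E Z(\tau)$.

An *array* $Y$ assigns a real number to each node. Put $\operatorname{val}(Y)=\max_\tau\mathbf E Y(\tau)$. Let $V=Y$ at the leaves and $V=\max(Y,C)$ at other nodes, where $C$ is the mean of $V$ over the children. Let $B(\omega)$ be the sum of $V-C$ over the nodes strictly above $\omega$. The *gap* of $\omega$ is

$$g(\omega)=B(\omega)+V(\omega)-Y(\omega)\ge0 .$$

Throughout, $\|\cdot\|$ is the maximum norm.

**Lemma 1.**

1. *$Y+g$ is a martingale along a uniformly random path, with mean $\operatorname{val}(Y)$. Hence $\operatorname{val}(Y)-\mathbf EY(\tau)=\mathbf Eg(\tau)$ for every rule $\tau$.*
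2. *The gaps of two arrays $Y,Y'$ differ by at most $2M\|Y-Y'\|$.*
3. *Two arrays have the same value if they differ only at nodes whose gap is positive for both.*
4. *For $c\in(0,\infty]$, the array $-\min(g,c)$ has gaps $\min(g,c)$.*

*Proof.* We have $Y+g=V+B$, and all children of a node have the same $B$-value $B'=B+V-C$. This gives the martingale property. Stopping at the first node with $V=Y$ has gap zero, which identifies the mean and proves 1.

A gap is a sum of at most $M$ terms, each 2-Lipschitz in $Y$, which proves 2. An optimal rule stops only at gap zero, which proves 3.

For 4, note that $g=B$ at leaves and $\min(g,B')=B$ elsewhere. By backward induction, the new array has value function $-\min(B,c)$ and continuation value $-\min(B',c)$. Its gap telescopes to $\min(g,c)$. □

The next lemma shows how to sample nodes of small gap without stopping at any node of large gap.

**Lemma 2.** *Let $\theta\ge0$. Assign nonnegative integer demands to the nodes with $g\le\theta$, with total at most $n$ on each path. There are $n$ stopping rules that stop only at nodes with $g\le\theta$ and that stop at every node at least as often as demanded. On each path, all surplus stops occur at a single node.*

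*Proof.* Let $\tau_0$ stop at the first node that has $V=Y$ and no demand strictly below it.

To bound its gap, consider on any path the first node $\omega$ with no demand strictly below it. Either $\omega$ has depth one, or some node below its parent has a demand. Since siblings have equal $B$, and $B$ increases downwards, $B(\omega)\le\theta$ in both cases. From $\omega$ until just before $\tau_0$ we have $V=C$. Therefore $g(\tau_0)=B(\omega)\le\theta$.

Now let the $k$-th rule stop as soon as the cumulative demand along the path reaches $k$, and at $\tau_0$ at the latest. □

## 3. A Recursive Algorithm

A *run of length $n$* on a strip $\Gamma$ plays $n$ laps, fixing each route before that lap starts. It then outputs an estimate $\hat v$. Its *loss* is the sum, over its laps, of $v(\Gamma)$ minus the value of the lap.

Call $\Gamma$ *$b$-learnable* if for every $n\ge1$ there is a run that satisfies, for all reward distributions,

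$$\mathbb E|\hat v-v(\Gamma)|\le \frac b{\sqrt n},\qquad \mathbb E(\text{loss})\le M^2b\sqrt n. \tag{1}$$

A series of copies of $\Gamma$ is then also $b$-learnable: perform a run in each copy and average the estimates.

The slack $M^2$ in (1) is essential. Choosing a good stopping rule costs a power of $M$, but estimating its value costs much less. We will see that only the second cost compounds when $\Phi$ is iterated.

**Example 3.** Suppose that stopping at $\omega$ reveals $Z(\omega)$. Reading the whole array takes $M$ laps. For large $d$, however, one lap estimates the mean of $Z$ at all $M$ depths, by stopping at different depths in different randomly chosen subtrees.

These means do not determine the value. An array with exactly one 1 on each path, at a uniformly distributed depth, has value 1. An array that is 1 on a fraction $1/M$ of the top subtrees and 0 elsewhere has the same means, but value $1/M$. Further stops on the same path reveal such overlaps. The next lemma says that few accurate stops are enough.

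Fix an integer $h\ge2$. For a large integer $\gamma$, set

$$\beta=2\gamma,\qquad M=\beta^h,\qquad l=2h,\qquad H=\ln(M+1).$$

"Large" always means larger than a constant depending only on $h$.

**Lemma 4.** *For large $\beta$ there are an integer $d$, a random assignment of orders $m(\omega)\in\{0,\dots,l\}$ to the nodes, and an estimator $\hat F$ with the following properties.*

1. *On every path, $\sum_{\omega:\,m(\omega)>0}\beta^{m(\omega)}\le\beta^{l+2}$.*
2. *Let $X,X_1,\dots,X_l$ be any arrays with entries in $[0,\frac1{100}]$ and $\|X-X_m\|\le\beta^{-m}/100$, chosen independently of the orders. The estimator reads only $X_1(\omega),\dots,X_{m(\omega)}(\omega)$ at each node $\omega$, and*
$$\mathbb E|\hat F-\operatorname{val}(X)|\le(H+2)\beta^{-l}.$$

The proof is in Appendix A. We use this $d$ in the definition of $\Phi$.

Suppose that $\Gamma$ is $b$-learnable with $b\ge M$. To define a run of length $n$ on $\Phi(\Gamma)$, let $I$ be the largest integer with $\beta^3\gamma^I\le\sqrt n$. Put

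$$i_0=I-h,\qquad \delta_i=64\,b\,\gamma^{-I}\beta^{I-i},$$

and let $q$ be the least odd integer with $2^q\ge M^2$.

*Probe $i$* at a node consists of $q$ fresh runs of length $\gamma^{2i}$ on its side branch. Put $Z_{-1}=0$. Let $Z_i(\omega)$ be the median of the $q$ estimates, projected onto the interval $Z_{i-1}(\omega)\pm2\delta_{i-1}$. The projection guarantees

$$|Z_j-Z_i|\le4\delta_i\qquad(j\ge i). \tag{2}$$

The run is shown in Figure 1.

> **Initialization.** If $I<h$, play arbitrary laps and output 0. Otherwise set $Y_{-1}=0$ and declare all nodes *live*.
>
> **For rounds** $i=0,\dots,i_0$ **do**
>
> ▷ Use $Mq\gamma^{2i}$ laps to take probe $i$ at every live node.
>
> ▷ Set $Y_i=Z_i$ at these nodes, and $Y_i=Y_{i-1}$ elsewhere.
>
> ▷ Call a node live if its gap for $Y_i$ is at most $8M\delta_i$.
>
> **Final phase.** Let $g$ be the gap of $Y_{i_0}$, and put $\delta=\delta_{i_0}$ and $U=2400M\delta$.
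>
> ▷ Draw the orders of Lemma 4. Use the remaining laps to take probes $i_0+1,\dots,i_0+m(\omega)-h$ at each live node $\omega$.
>
> ▷ For $j\ge i_0$ write $D_j=-\min(g,16M\delta)+(Z_j-Z_{i_0})\mathbb 1_{\rm live}$. Compute $\hat F$ for the arrays $X_m=(D_{\max(i_0,\,i_0+m-h)}+20M\delta)/U$.
>
> ▷ Output $\hat v=\operatorname{val}(Y_{i_0})-20M\delta+U\hat F$.
>
> **Scheduling.** In each round and in the final phase, schedule the laps by Lemma 2 for the current array $Y$. The surplus stops at a node form one further run, whose estimate is discarded.

*Figure 1: A run of length $n$ on $\Phi(\Gamma)$.*

## 4. Online Regret Bounds

### 4.1. Upper Bounds

We first control the probes and the removal of nodes. For the analysis, imagine that all probes $0,\dots,I$ are drawn in advance at all nodes, independently, and that the learner sees only those she takes. Since each run uses fresh rewards, this does not change the law of the process.

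**Lemma 5.** *For every path and every $-1\le i\le I$, the expected maximum of $|Z_i-Z|$ over the path is at most $2\delta_i$.*

*Proof.* Say that probe $j$ *fails* if its median differs from $Z$ by more than $\delta_j$. By (1) and Markov's inequality, a single run errs by that much with probability at most $p=2^{-(I-j)}/64$. Hence the probe fails with probability at most $2^qp^{q/2}\le M^{-4-(I-j)}$.

Note that $|Z_{-1}-Z|\le1\le\delta_{-1}$. Until the first failure at a node, the projections there change nothing. If the first failure is at probe $j$, all later errors are at most $5\delta_{j-1}$ by (2). The expected maximum is therefore at most

$$\delta_i+\sum_{j=0}^{i}M^{-3-(I-j)}\,5\beta^{I-j+1}\delta_I\le\delta_i+10\beta M^{-3}\delta_I\le2\delta_i.\qquad\square$$

**Lemma 6.** *A node that ceases to be live never becomes live again. Moreover, $\operatorname{val}(Y_i)=\operatorname{val}(Z_i)$ for $i\le i_0$, and*

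$$\operatorname{val}(Z_I)=\operatorname{val}(Y_{i_0})+\operatorname{val}(D_I).$$

*Proof.* We have $\|Y_{i+1}-Y_i\|\le2\delta_i$. By Lemma 1(2), a gap above $8M\delta_i$ is still above $4M\delta_i\ge8M\delta_{i+1}$ one round later. This proves the first claim.

For $j\ge i$, let $Y_{i,j}$ equal $Z_j$ at the nodes live after round $i$, and $Y_i$ elsewhere. The arrays $Y_{i-1,j}$ and $Y_{i,j}$ differ only at nodes removed in round $i$. By (2), both are within $4\delta_i$ of $Y_i$, so these nodes have positive gap for both. Lemma 1(3) and induction give

$$\operatorname{val}(Y_{i,j})=\operatorname{val}(Y_{-1,j})=\operatorname{val}(Z_j).$$

The case $j=i$ is the second claim.

Subtracting the martingale $Y_{i_0}+g$ from $Y_{i_0,I}$ lowers its value by $\operatorname{val}(Y_{i_0})$. The result is the array $-g+(Z_I-Z_{i_0})\mathbb 1_{\rm live}$, which differs from $D_I$ only where $g>16M\delta$. By (2) and Lemma 1(2) and (4), these nodes have gap at least $8M\delta$ in both arrays. Lemma 1(3) finishes the proof. □

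The following is the main step. The width grows by $\beta^h$, while the constant $b$ grows only by $\beta^5$.

**Proposition 7.** *Let $\beta$ be large. If a strip $\Gamma$ is $b$-learnable with $b\ge M$, then $\Phi(\Gamma)$ is $\beta^5b$-learnable.*

*Proof.* If $I<h$, then $\sqrt n<\beta^3M\le\beta^5b$, and both requirements are trivial. So let $I\ge h$. Maximality of $I$ gives

$$\delta_I\le32\,b\beta^4/\sqrt n,\qquad\text{and we have}\quad \delta_{i_0}=M\delta_I. \tag{3}$$

Recall that $q=O(\log\beta)$ and $M=2^h\gamma^h$.

*Number of laps.* The rounds use at most

$$2Mq\gamma^{2i_0}\le n/\beta \tag{4}$$

laps. Give a run of length $k$ the *weight* $\sqrt k$. On any path, the runs of all rounds, including surplus runs, have total weight at most

$$4Mq\gamma^{i_0}=2^{h+2}q\gamma^I\le\sqrt n/2.$$

In the final phase, the probes at a node of order $m\ge1$ have weight at most $2q\gamma^{I-l+m}\le2q\gamma^{I-l}\beta^m$. By Lemma 4(1), their total weight on a path is at most

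$$2^{l+1}q\beta^2\gamma^I\le\sqrt n/2.$$

They thus demand at most $n/4$ laps on each path, so the schedule is feasible. Including the last surplus run, every path carries weight at most $2\sqrt n$.

*The estimate.* Put $X=(D_I+20M\delta)/U$. By (2), the entries of $X$ and of all $X_m$ lie in $[0,\frac1{100}]$, and

$$\|X-X_m\|\le4\delta\beta^{h-m}/U\le\beta^{-m}/100.$$

These arrays are independent of the orders. Every entry that $\hat F$ reads is known to the learner, since entries at nodes that are not live need no probe. Lemmas 4 and 6 give

$$\mathbb E|\hat v-\operatorname{val}(Z_I)|\le U(H+2)\beta^{-l}=2400(H+2)\delta_I.$$

By Lemma 5, $\mathbb E|\operatorname{val}(Z_I)-\operatorname{val}(Z)|\le2\delta_I$. By (3), the total error is at most $\beta^5b/\sqrt n$ for large $\beta$.

*The loss.* The loss of a lap is $\operatorname{val}(Z)-\mathbf EZ(\tau)$ plus the path average of its loss inside the side branches. The length of each inner run is fixed before that run starts. By (1) and the weight bound, the inner losses contribute at most $2M^2b\sqrt n$ in expectation.

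Consider a lap scheduled for $Y_i$. It stops only at live nodes, where $Y_i=Z_i$. By Lemmas 1(1), 5 and 6,

$$\mathbb E\big(\operatorname{val}(Z)-\mathbf EZ(\tau)\big)\le8M\delta_i+4\delta_i\le9M\delta_i.$$

Round $i$ therefore contributes at most $Mq\gamma^{2i}\cdot9M\delta_{i-1}$. These terms grow by the factor $\gamma/2\ge2$, so by (4) they sum to at most $9M\delta_{i_0}n$. The final phase contributes at most the same amount. By (3), the expected loss is at most

$$(576\beta^4+2)M^2b\sqrt n\le M^2\beta^5b\sqrt n.\qquad\square$$

**Theorem 8.** *For every $\varepsilon>0$ there are $M$, $d$ and $C_\varepsilon$ with the following property. For all $J\ge0$, $w\ge2$ and $T\ge1$, a learner who knows $G_{J,w}$ and $T$ achieves*

$$\mathbb E(R_T)\le C_\varepsilon\,(W/w)^{\varepsilon}\sqrt{wLT}$$

*for all reward distributions on $[0,1]$. For $w=2$ this is $O_\varepsilon\big(W^{\varepsilon-1/2}\sqrt{|A|T}\big)$.*

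*Proof.* Choose $h\ge\max(2,5/\varepsilon)$, and then $\beta$ large.

A bundle is a $w$-armed bandit. The algorithm MOSS has expected loss at most $49\sqrt{wn}$ for rewards in $[0,1]$ [18]. Its average observed reward therefore estimates the optimal value with expected error at most $49\sqrt{w/n}+1/(2\sqrt n)$. So the bundle is $50M\sqrt w$-learnable.

By Proposition 7, $G_{J,w}$ is $b$-learnable with

$$b=50M\sqrt w\,\beta^{5J}\le50M\sqrt w\,(W/w)^\varepsilon.$$

Perform a run of length $\lfloor T/L\rfloor$, if this is positive, and play the remaining steps arbitrarily. The expected regret is at most $M^2b\sqrt{LT}+\min(L,T)$. Thus $C_\varepsilon=51M^3$ suffices. □

Returning a uniformly chosen lap of the run gives the following.

**Corollary 9.** *On $G_{J,2}$, for every $\alpha\in(0,1)$, a cycle with expected average reward at least $\rho^*-\alpha$ can be found in $O_\varepsilon(W^{2\varepsilon}/\alpha^2)$ laps. The fraction of actions that are ever tried is $O_\varepsilon(W^{2\varepsilon-1}/\alpha^2)$.*

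### 4.2. Lower Bounds

We use the standard bandit lower bound [19, Theorem 5.1 and its proof]. For $w\ge2$ and $n\ge1$ there is $\Delta>0$ with the following property. If one uniformly chosen arm out of $w$ is Bernoulli$(\frac12+\Delta)$ and the others are Bernoulli$(\frac12)$, then every learner has expected regret at least $c\min(n,\sqrt{wn})$ after $n$ pulls. Here and below, $c>0$ denotes a universal constant.

**Theorem 10.** *Let $T$ be a multiple of $L$. For every learner on $G_{J,w}$ there are Bernoulli rewards with*

$$\mathbb E(R_T)\ge c\min\big(T,\sqrt{wLT}\big).$$

*Proof.* Number the edges of each bundle from 1 to $w$. For each of the $L$ positions of a lap, independently draw a good number. At that position, give mean $\frac12+\Delta$ to all edges with this number, and mean $\frac12$ to the others. Then $\rho^*=\frac12+\Delta$.

At each position the learner faces the above bandit for $T/L$ pulls. Observations at other positions act only as internal randomness. Summing over positions proves the claim. □

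Theorems 8 and 10 determine the minimax regret on $G_{J,w}$, for multiples $T$ of $L$, up to a factor $O_\varepsilon((W/w)^\varepsilon)$. By choosing $w$ as a power of $W$, the exponent of $W$ can be placed within $\varepsilon$ of any number in $[0,\frac12]$.

Polynomial length cannot be avoided. The first position of any strip is a $W$-armed bandit, so a bound $O(W^\varepsilon\sqrt{LT})$ for all $T$ forces $L=\Omega(W^{1/2-\varepsilon})$.

We now compare with UCycle [1]. After trying every action, it proceeds in episodes. At the start $t$ of an episode it adds to each empirical mean the bonus $\sqrt{\ell_t/n_t(a)}$. Here $n_t(a)$ is the number of visits to $a$, and $\ell_t=\frac12\ln(|A|t^4/\delta')$ for a confidence parameter $\delta'$. It then takes a shortest path to a best cycle for these rewards, and traverses that cycle $\min_an_t(a)$ times, the minimum being over its edges. There are $O(|A|\log T)$ episodes [1, Proposition 3].

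**Proposition 11.** *Fix $\delta'\in(0,1)$ and a strip with $W\ge112^2$. For all sufficiently large $T$ there are rewards for which UCycle has regret at least $c\sqrt{|A|T\ln T}$.*

*Proof.* Give the deterministic reward $\Delta=\frac14\sqrt{\ell_T|A|/T}$ to the edges of one cycle, and 0 to all others.

The cycle traversals of an episode starting at time $t$ take at most $t$ steps. Hence, for large $T$, at least $T/4$ steps belong to complete traversals in episodes that start after $T/4$. In these episodes $\ell_t\ge\ell_T/4$.

By convexity, the mean bonus over all edges is then at least $\sqrt{\ell_t|A|/t}\ge2\Delta$. Since the edges split into cycles, the chosen cycle has optimistic mean at least $2\Delta$, and hence mean bonus at least $\Delta$. So the bonuses of these steps sum to at least $\Delta T/4=\sqrt{\ell_T|A|T}/16$.

On the other hand, if the $k$-th visit to $a$ falls in an episode starting at $t$, then $k\le3n_t(a)$. Let $T'$ be the number of steps off the optimal cycle. By Cauchy–Schwarz, the same sum is at most

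$$2\sqrt{3\ell_T}\,\big(\sqrt{LT}+\sqrt{|A|T'}\big).$$

Thus $\sqrt{T'/T}\ge\frac1{56}-W^{-1/2}\ge\frac1{112}$. The regret equals $\Delta T'$. □

**Remark 12.** The saving is not explained by a small Gaussian width. Let $\mu$ be any positive probability vector on the edges of $G_{J,2}$, and let the $\xi_a$ be independent standard Gaussians. Split the graph into $W/2$ cycles of bundles, pick one at random, and in each of its bundles take the edge with the larger $\xi_a/\sqrt{\mu_a}$. Since $\mathbb E\max(s\xi_1,s'\xi_2)\ge(s+s')/(2\sqrt\pi)$, we get

$$\mathbb E\max_{\text{laps}}\frac1L\sum_{a\in\text{lap}}\frac{\xi_a}{\sqrt{\mu_a}}\;\ge\;\frac1{\sqrt\pi\,|A|}\sum_a\mu_a^{-1/2}\;\ge\;\sqrt{|A|/\pi}.$$

Up to normalization, the left side minimized over feasible designs $\mu$ is the Gaussian width used in [6].

## 5. An Application: Short Episodes with Known Transition Probabilities

### 5.1. Setting

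The laps of $G_{J,2}$ are long. The same effect occurs with short episodes if series composition is replaced by a uniformly random choice of one component.

An episode starts at the root of the outermost stopping tree and moves to a random child. At a node, the action *continue* leads to a random child. The action *stop* leads to a random copy of the smaller strip in the side branch, where the process repeats. On reaching a bundle, the learner chooses one of its two edges, receives its reward, and the episode ends. All other actions have reward zero.

This is a tabular MDP with known transition probabilities and $N=LW$ terminal actions with unrelated reward distributions. Episodes have at most $(M+1)J+1=O_\varepsilon(\log N)$ steps.

### 5.2. Short Episodes as Laps

Deterministic policies correspond to laps of $G_{J,2}$ with the same value. An episode samples the edge of the lap at a uniformly random position. In particular, a mixture of policies reaches all terminal actions with equal probability.

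**Corollary 13.** *In this MDP, for every known number $K$ of episodes, some learner has expected regret*

$$O_\varepsilon\big(W^\varepsilon(1+\ln L)\sqrt{LK}\big)$$

*for all terminal reward distributions on $[0,1]$. For fixed $\varepsilon<\frac12$, this is $O(N^{1/2-c'}\sqrt K)$ with some $c'>0$.*

*Proof.* The case $K<L$ is trivial. Otherwise simulate a run of length $n=\lceil K/L\rceil$ on $G_{J,2}$. Play each lap as a policy until all $L$ positions have appeared, and pass the first reward from each position to the run.

This takes at least $L$ episodes per lap, so the run covers all $K$ episodes. The number of episodes for a lap is independent of its route and has mean at most $L(1+\ln L)$. Every policy has nonnegative expected regret per episode. Hence the expected regret is at most $L(1+\ln L)$ times the expected loss of the run, which is $O_\varepsilon(W^\varepsilon\sqrt n)$.

The last claim follows from $L\le W^{O_\varepsilon(1)}$. □

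## 6. Conclusion

In the worst case over graphs, a deterministic MDP is as hard as a bandit with one arm per action. On a fixed graph this analogy can fail almost completely. We have given graphs that take $W$ laps to explore, but only $O(W^{2\varepsilon})$ laps to learn to any fixed accuracy, whatever the rewards. Neither the number of actions, nor the time needed to cover them, nor the Gaussian width determines the minimax regret, even up to logarithmic factors.

We have not found a formula for the minimax regret of an arbitrary graph, and we have not estimated the constant $d$. It would be interesting to know the largest possible saving as a power of $|A|$, and whether value estimation gives substantial gains on less special graphs.

## A. An Estimator for Optimal Stopping and Its Analysis

We prove Lemma 4. First we describe a class of formulas that can be evaluated by sampling. Then we approximate the stopping value by such a formula.

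### A.1. Statistics and their load

Let $Pf(\omega)$ be the mean of $f$ over the children of $\omega$, with $Pf=0$ at leaves. We define *statistics* recursively.

A statistic of depth $M$ is a constant vector and has load 0. A statistic of depth $i<M$ and *load at most $k$* is a function of the vertices of depth $i$ of the form $\varphi(P\psi_1,\dots,P\psi_r)$, where $\varphi$ is continuous and vector-valued. Each $\psi_s$ is a continuous real function of one of the following:

- a statistic of depth $i+1$ and load at most $k$;
- the entries $X_1,\dots,X_m$ at the child, for some $m\ge1$, together with a statistic of depth $i+1$ and load at most $k-\beta^m$.

These formulas do not involve $d$. A function on all vertices has load at most $k$ if its restriction to each depth does. Note that combining finitely many statistics by a continuous function costs only the *maximum* of their loads.

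**Lemma 14.** *Fix a statistic of load at most $k$ and a positive tolerance. For all sufficiently large $d$, its value at a vertex can be estimated with expected error below the tolerance, uniformly over arrays with entries in $[0,\frac1{100}]$. The estimator uses random orders that are independent of the arrays, are positive only strictly below the vertex, and satisfy $\sum_{m(\omega)>0}\beta^{m(\omega)}\le k$ on every path.*

*Proof.* We use induction from the leaves. Every statistic takes values in a compact box independent of $d$, and we project its estimates onto that box.

Draw $r$ disjoint random sets of $p$ children, each set uniformly distributed. At each child in the $s$-th set, read the entries required by $\psi_s$, and estimate the required statistic recursively. Since the sets are disjoint, the bound on each path holds.

The sample mean of the true $\psi_s$ has mean $P\psi_s$ and variance $O(1/p)$. The functions $\psi_s$ and $\varphi$ are bounded and uniformly continuous on the relevant boxes. So the expected error is below the tolerance once $p$ is large and the recursive tolerances are small. □

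It remains to find a statistic of the root, of load at most $\beta^{l+2}$, that is within $(H+1)\beta^{-l}$ of $\operatorname{val}(X)$.

### A.2. Smoothed values

Let $\sigma(x)=\ln(1+e^x)$. For a *temperature* $\eta>0$, define recursively

$$C^\eta=PV^\eta,\qquad a^\eta=\eta\,\sigma\big((X-C^\eta)/\eta\big),\qquad V^\eta=C^\eta+a^\eta.$$

Equivalently, $V^\eta$ is the maximum over $\kappa\in[0,1]$ of $\kappa X+(1-\kappa)C^\eta+\eta\operatorname{Ent}(\kappa)$, where $\operatorname{Ent}$ is the binary entropy.

Thus $V^\eta$ is the optimal value of randomized stopping, with a bonus of $\eta$ times the entropy of the stopping index given the path. That index has at most $M+1$ values, including "never", which pays zero. Hence

$$0\le V^{\eta'}-V^\eta\le(\eta'-\eta)H\qquad(\eta'\ge\eta\ge0), \tag{5}$$

and the same holds for $C$. Since $X\ge0$, we have $C^0(\text{root})=\operatorname{val}(X)$.

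We lower the temperature in stages $m=1,\dots,l$. Stage $m$ uses the temperatures

$$\eta=\beta^{-(m-1)-s/s_0},\qquad s=0,\dots,s_0,\qquad s_0=\lceil16H\ln\beta\rceil.$$

In stage $m$ we thus have $\|X-X_m\|\le\eta/100$.

We maintain a function $\tilde C$, equal to zero at the leaves, such that on arrival at each temperature

$$u:=C^\eta-\tilde C\quad\text{satisfies}\quad\|u\|\le\eta/4. \tag{6}$$

Initially $\tilde C$ is the function $C^1$ of the zero array. It depends only on the depth, has load zero and satisfies (6).

At each temperature we perform one update, which reduces the error to $\eta/8$. The next temperature is at least $\eta(1-\frac1{16H})$. By (5), the error there is at most $3\eta/16$, so (6) is preserved. At the end, $\tilde C(\text{root})$ is within $(H+1)\beta^{-l}$ of $\operatorname{val}(X)$.

### A.3. A damped Newton step

In stage $m$, at temperature $\eta$, put

$$\lambda=\sigma\big((X_m-\tilde C)/\eta\big),\qquad \kappa=1-e^{-\lambda},\qquad \tilde V=\tilde C+\eta\lambda,\qquad z=P\tilde V-\tilde C.$$

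The arguments of $\sigma$ in $\lambda$ and in $a^\eta$ differ by at most $0.26$. Since $\sigma'=1-e^{-\sigma}\le\sigma$, we have

$$\eta\lambda/2\le a^\eta\le2\eta\lambda. \tag{7}$$

From $\tilde C\ge-\eta/4$ we get $\lambda\le\ln2+\frac14+\frac1{100\eta}\le1/\eta\le M^2$. The map $(x,c)\mapsto c+\eta\sigma((x-c)/\eta)$ is 1-Lipschitz in the maximum norm, so $\|z\|\le\eta/2$.

Since $0\le\sigma''\le\sigma'$, Taylor's formula gives

$$V^\eta=\tilde V+e^{-\lambda}u+\varrho,\qquad |\varrho|\le\kappa\eta\Big(\tfrac1{100}+\tfrac12e^{0.26}\,0.26^2\Big)\le0.06\,\kappa\eta. \tag{8}$$

We damp the Newton step using the results of earlier stages. For $j<m$, let $\lambda_j$ be the function $\lambda$ used at the last temperature $\beta^{-j}$ of stage $j$. Set

$$K=16l(H+2),\qquad \mu_j=\lambda_j/K,\qquad \mu_0=0,\qquad \mu=\sum_{j<m}\mu_j.$$

Define the positive operators

$$\mathcal N=\sum_{t\ge0}(Pe^{-\lambda-\mu})^t\;\le\;\mathcal N_0=\sum_{t\ge0}(Pe^{-\lambda})^t,$$

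where the exponentials act by multiplication. Both sums are finite. Also $\mathcal N_0P\kappa\le1$, since this is the probability of ever stopping when each node stops with probability $\kappa$.

**Lemma 15.** $\|u-\mathcal Nz\|\le(0.06+\frac1{32})\eta$.

*Proof.* Applying $P$ to (8) and solving for $u$ gives

$$u-\mathcal Nz=\mathcal NP\big(\varrho+e^{-\lambda}(1-e^{-\mu})u\big).$$

The term $\varrho$ contributes at most $0.06\eta$. By (6), it suffices to show that $\mathcal N_0P(e^{-\lambda}\mu)\le\frac18$.

For any $\eta'$ we have $V^{\eta'}=\kappa V^{\eta'}+e^{-\lambda}a^{\eta'}+e^{-\lambda}C^{\eta'}$, and therefore

$$C^{\eta'}=\mathcal N_0P\big(\kappa V^{\eta'}+e^{-\lambda}a^{\eta'}\big).$$

Let $\eta'\ge\eta$, and subtract the same identity for $\eta$. By (5), (7) and $\lambda e^{-\lambda}\le\kappa$,

$$\mathcal N_0P(e^{-\lambda}a^{\eta'})\le\eta'H+\mathcal N_0P(e^{-\lambda}a^\eta)\le\eta'(H+2).$$

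Now take $\eta'=\beta^{-j}$ and use (7) for $\lambda_j$. This gives $\mathcal N_0P(e^{-\lambda}\mu_j)\le2(H+2)/K=\frac1{8l}$. Summing over $j<m$ completes the proof. □

The damping provides an exponential moment bound. Put $\Lambda=4K\beta$. Let $\omega_0,\omega_1,\dots,\omega_t$ be a uniformly random descent from a vertex $\omega_0$, with expectation $\mathbf E_{\omega_0}$.

**Lemma 16.** *At every temperature of stage $m$,*

$$\mathbf E_{\omega_0}\exp\sum_{s=1}^t\Big(\frac{\lambda(\omega_s)}{2\Lambda}-\mu_{m-1}(\omega_s)\Big)\le2.$$

*Proof.* Let $\eta'=\beta^{-(m-1)}$, so that $\eta'/\beta\le\eta\le\eta'$. Put

$$\chi=1-\frac{C^{\eta'}-C^\eta}{4K\eta'},\qquad \chi'=1-\frac{V^{\eta'}-V^\eta}{4K\eta'}.$$

If $m=1$, replace both $C^{\eta'}$ and $V^{\eta'}$ by the constant $1+H$, and $a^{\eta'}$ by zero.

By (5), $\chi$ and $\chi'$ lie in $[\frac12,1]$. Moreover $P\chi'=\chi$ away from the leaves. The mean value theorem and (7) give

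$$\ln\frac{\chi'}{\chi}\ge\frac{a^\eta-2a^{\eta'}}{4K\eta'}\ge\frac{\lambda}{2\Lambda}-\mu_{m-1}.$$

Hence $P(e^{\lambda/(2\Lambda)-\mu_{m-1}}\chi)\le\chi$. Iterate this inequality $t$ times and use $\frac12\le\chi\le1$. □

### A.4. Replacing exponentials by polynomials

Along the descent, write $x_m=\sum_{s=1}^t\lambda(\omega_s)$, and $x_j=\sum_{s=1}^t\mu_j(\omega_s)$ for $j<m$. Then $0\le x_j\le M^3$, and

$$\mathcal Nz(\omega_0)=z(\omega_0)+\sum_{t\ge1}\mathbf E_{\omega_0}\big[e^{-x_m}\cdots e^{-x_1}z(\omega_t)\big]. \tag{9}$$

The exponentials involve every node of the descent. A monomial of low degree involves only a few.

The Laguerre polynomials $L_i(y)=\sum_{r\le i}\binom ir(-y)^r/r!$ satisfy, for $y\ge0$ and $|\zeta|<1$,

$$\sum_{i\ge0}\zeta^iL_i(y)=\frac{e^{-y\zeta/(1-\zeta)}}{1-\zeta},\qquad |L_i(y)|\le e^{y/2};$$

see [20, (5.1.9) and (7.21.3)]. Take $\zeta=\Lambda/(\Lambda+1)$ and $p_k(x)=(1-\zeta)\sum_{i<k}\zeta^iL_i(x/\Lambda)$. For $x\ge0$,

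$$|e^{-x}-p_k(x)|\le e^{-k/(\Lambda+1)}e^{x/(2\Lambda)},\qquad |p_k(x)|\le(1+x)^k. \tag{10}$$

Let $Q=\lceil20\Lambda\ln M\rceil$. **The update** adds to $\tilde C$ the right side of (9), with each $e^{-x_j}$ replaced by $p_{k_j}(x_j)$, where $k_j=Q^{m-j+1}$.

*Accuracy.* Make the replacements in the order $j=m,\dots,1$. When $e^{-x_j}$ is replaced, the polynomials already present have total degree at most $2Q^{m-j}$. By (10), their product is at most $M^{8Q^{m-j}}$ in absolute value.

The factor $e^{-x_{j-1}}$ is still present, with $x_0=0$. Lemma 16 gives

$$\mathbf E_{\omega_0}e^{x_j/(2\Lambda)-x_{j-1}}\le2.$$

For $j<m$ we apply that lemma at the end of stage $j$ and use $\mu_j\le\lambda_j$. By (10), this replacement changes the product, in expected absolute value, by at most

$$2M^{8Q^{m-j}}e^{-k_j/(\Lambda+1)}\le2M^{-2}.$$

There are at most $l$ replacements in each of at most $M$ terms, and $\|z\|\le\eta/2$. So the update differs from $\mathcal Nz$ by at most $\eta l/M\le\eta/100$. Together with Lemma 15, the new error is below $\eta/8$, as required in Section A.2.

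*Load.* Suppose that all functions $\tilde C$ constructed so far have load at most $k$. Then $z$ has load at most $k+\beta^m$.

Expand the polynomials and the sums $x_j$. The update becomes a finite linear combination of expressions

$$P\big(f_1\,P(f_2\cdots P(f_t\,z))\big).$$

Each $f_s$ is a possibly empty product of functions $\lambda$ and $\mu_j$. In one expression there are at most $k_j$ factors from stage $j$ altogether. Each such factor is a continuous function of $X_j$ and of a statistic of load at most $k$.

Work from the inside outwards. Passing through $P(f_s\,\cdot)$ adds $\beta^j$ to the load bound, where $j$ is the highest stage occurring in $f_s$. It adds nothing if $f_s$ is empty. The old load $k$ is paid only once, because statistics at the same vertex combine by taking the maximum. Since $Q\ge\beta$, the new $\tilde C$ has load at most

$$k+\beta^m+\sum_{j=1}^mQ^{m-j+1}\beta^j\le k+2lQ^{l+1}.$$

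There are $l(s_0+1)=O(\log^2\beta)$ updates, and $Q=O(\beta\log^2\beta)$, with constants depending only on $h$. The final load is thus $\beta^{l+1}(\log\beta)^{O(l)}$, which is at most $\beta^{l+2}$ for large $\beta$. Applying Lemma 14 to $\tilde C(\text{root})$ with tolerance $\beta^{-l}$ proves Lemma 4. □
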